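\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\vc}{vec}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bV}{\mathbf{V}}
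\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}

\title{A short construction of polynomial input-normal/output-diagonal transformations for systems with distinct Hankel singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Corbin, Sarkar, Scherpen, and Kramer that describes polynomial input-normal/output-diagonal transformations by linear equations, together with the solvability of those equations when the Hankel singular values are distinct.
As in their work, the quadratic part of the controllability energy is positive definite.
The proof separates the two requirements on the transformation.
Factoring out the state gives input-normal structure.
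A skew-symmetric correction, which cannot disturb that structure, then gives output-diagonal structure.
No rank is computed and no simultaneous equations are solved.
For distinct Hankel singular values, the resulting formula solves the normalized equations in one pass through their right-hand sides, and the series it generates converges locally if the energy functions are analytic.
\end{abstract}

\section{Introduction}\label{sec:intro}
Models of controlled physical systems often have many more states than their input-output behavior requires.
Balanced truncation identifies the dispensable states by comparing the energy needed to reach a state with the output energy that the state releases.
The method goes back to Mullis and Roberts \cite{MR} and Moore \cite{Moore} for linear systems, and to Scherpen \cite{Scherpen} for nonlinear ones.

The comparison is made in \emph{input-normal/output-diagonal} coordinates, where the controllability energy is half the squared norm and the observability energy is a sum of functions of one variable.
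Fujimoto and Scherpen \cite{FS} proved that such coordinates exist locally when the linearization is minimal and asymptotically stable with distinct Hankel singular values.
Fujimoto and Tsubakino \cite{FT} and Krener \cite{Krener} approximated the coordinates by Taylor polynomials, and Krener proved existence to each degree by cancelling one monomial at a time.
Kramer, Gugercin, and Borggaard \cite{KGB} enforced the input-normal condition in Kronecker product form.
Corbin, Sarkar, Scherpen, and Kramer then obtained Kronecker product equations for both conditions \cite[Thm.~2]{CSSK}.
They proved by a rank argument that these are solvable for distinct nonzero Hankel singular values \cite[Thm.~3]{CSSK}.
Their transformation is the starting point for the reduced-order models of \cite{CK}.

This paper contributes a simpler proof of these two theorems.
Both \cite{Krener} and \cite{CSSK} treat the two conditions as simultaneous equations.
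We meet them one after the other, using the fact that a skew-symmetric matrix $\bK$ and a diagonal matrix $\bSigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ satisfy
\begin{equation}\label{eq:skew}
\bz^\top\bK\bz=0,
\qquad
\bz^\top\bSigma^2\bK\bz=\sum_{i<j}(\sigma_i^2-\sigma_j^2)K_{ij}\,z_iz_j .
\end{equation}
Both identities follow by pairing the entries $(i,j)$ and $(j,i)$, and they remain true when $\bK$ depends on $\bz$.

The device itself is classical.
For constant $\bK$, it underlies first-order perturbation theory for the eigenvectors of a symmetric matrix \cite{Kato}.
Thom \cite{Thom} uses state-dependent infinitesimal rotations, within Moser's path method, to classify generic holomorphic pairs of Morse functions.
Our input-normal step is essentially that of \cite{KGB}.
The closest earlier proof is Krener's, and Remark~\ref{rem:compare} compares the arguments.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the theorem and its entire proof.
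Section~\ref{sec:analysis} draws three consequences, concerning repeated singular values, cost, and convergence; the main proof uses none of them.
Section~\ref{sec:example} works an example by hand, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Section~\ref{sec:balancing} states what we assume about the energy functions, and Section~\ref{sec:notation} introduces the notation in which the equations of \cite{CSSK} are written.

\subsection{Nonlinear balancing setting}\label{sec:balancing}
Let $\cE_c$ and $\cE_o$ be the controllability and observability energy functions \cite{Scherpen} of a control-affine system
\[
\dot\bx=\mathbf f(\bx)+\mathbf g(\bx)\bu,\qquad \mathbf y=\mathbf h(\bx),\qquad \bx\in\real^n .
\]
As in \cite{CSSK}, their expansions to some degree $d\ge2$ are given:
\begin{equation}\label{eq:energies}
\begin{aligned}
2\cE_c(\bx)&=\bx^\top\bV_2\bx+\sum_{i=3}^d\bv_i^\top\bx^{\otimes i}+O(|\bx|^{d+1}),\\
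2\cE_o(\bx)&=\bx^\top\bW_2\bx+\sum_{i=3}^d\bw_i^\top\bx^{\otimes i}+O(|\bx|^{d+1}).
\end{aligned}
\end{equation}
Here $\bx^{\otimes i}\in\real^{n^i}$ is the $i$-fold Kronecker power.
The quadratic coefficients are $\bV_2=\bR\bR^\top$ and $\bW_2=\bL\bL^\top$, where $\bR,\bL\in\real^{n\times n}$ and $\bR$ is invertible.
The singular value decomposition
\begin{equation}\label{eq:svd}
\bL^\top\bR^{-\top}=\cU\bSigma\cV^\top,\qquad \bSigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),
\end{equation}
gives the Hankel singular values $\sigma_i$ of the linearization.
We use nothing else about the system, so the vectors $\bv_i,\bw_i\in\real^{n^i}$ may be arbitrary.

\begin{definition}[Input-normal/output-diagonal transformation]
A transformation $\bx=\Phi(\bz)$ is \emph{input-normal/output-diagonal to degree $d$} if
\begin{equation}\label{eq:goal}
2\cE_c(\Phi(\bz))=\bz^\top\bz+O(|\bz|^{d+1}),\qquad
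2\cE_o(\Phi(\bz))=\sum_{i=1}^n z_i^2s_i(z_i)+O(|\bz|^{d+1})
\end{equation}
for some univariate polynomials $s_i$, called the squared singular value functions.
\end{definition}

\subsection{Kronecker product notation}\label{sec:notation}
\begin{definition}[Diagonal forms]
A \emph{form} is a homogeneous polynomial.
A monomial is \emph{off-diagonal} if it is divisible by $z_iz_j$ for some $i<j$.
A form is \emph{diagonal} if it contains no off-diagonal monomial.
\end{definition}

Let $\bN_k$ be the matrix that sends $\bv\in\real^{n^k}$ to the list of monomial coefficients of $\bv^\top\bz^{\otimes k}$, and let $\hat\bN_k$ consist of its rows for the off-diagonal monomials.
By definition,
\begin{equation}\label{eq:N}
\bN_k\bv=\mathbf 0\iff \bv^\top\bz^{\otimes k}\equiv0,
\qquad
\hat\bN_k\bv=\mathbf 0\iff \bv^\top\bz^{\otimes k}\text{ is diagonal}.
\end{equation}
For matrices $\bT_j\in\real^{n\times n^j}$, $j\ge1$, write
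\[
\cT_{i,k}:=\sum_{j_1+\dots+j_i=k}\bT_{j_1}\otimes\dots\otimes\bT_{j_i}.
\]
We use the standard rules $(\bA\otimes\bB)(\bC\otimes\bD)=\bA\bC\otimes\bB\bD$ and $\vc(\bA\bX\bB)=(\bB^\top\otimes\bA)\vc(\bX)$, where $\vc$ stacks columns \cite{GVL}.
The second rule includes
\begin{equation}\label{eq:vec}
(\bz^{\otimes j})^\top\bX\bz^{\otimes i}=\vc(\bX)^\top\bz^{\otimes(i+j)},
\qquad
\vc(\bA\bX)=(\bI\otimes\bA)\vc(\bX).
\end{equation}

\section{Main result: the transformation by a skew-symmetric correction}\label{sec:main}
Consider a polynomial transformation
\begin{equation}\label{eq:Phi}
\Phi(\bz)=\sum_{j=1}^{d-1}\bT_j\bz^{\otimes j},\qquad \bT_1:=\bR^{-\top}\cV,
\end{equation}
whose invertible linear part comes from square-root balancing \cite{TP}.
For $3\le k\le d$, set
\begin{equation}\label{eq:ab}
\begin{aligned}
\ba_k&:=\sum_{\substack{i,j\ge2\\ i+j=k}}\vc(\bT_j^\top\bV_2\bT_i)+\sum_{i=3}^k\cT_{i,k}^\top\bv_i,\\
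\bb_k&:=\sum_{\substack{i,j\ge2\\ i+j=k}}\vc(\bT_j^\top\bW_2\bT_i)+\sum_{i=3}^k\cT_{i,k}^\top\bw_i.
\end{aligned}
\end{equation}
Of the transformation coefficients, these vectors involve only $\bT_1,\dots,\bT_{k-2}$.

\begin{theorem}\label{thm:main}
Let the energy functions be as in Section~\ref{sec:balancing}, and let $\Phi$ be given by \eqref{eq:Phi}.
\begin{enumerate}
\item[(i)] The transformation $\Phi$ is input-normal/output-diagonal to degree $d$ if and only if, for $k=3,\dots,d$,
\begin{align}
2\bN_k(\bI_{n^{k-1}}\otimes\bT_1^\top\bV_2)\vc(\bT_{k-1})&=-\bN_k\ba_k,\label{eq:IN}\\
2\hat\bN_k(\bI_{n^{k-1}}\otimes\bT_1^\top\bW_2)\vc(\bT_{k-1})&=-\hat\bN_k\bb_k.\label{eq:OD}
\end{align}
\item[(ii)] If $\sigma_1,\dots,\sigma_n$ are distinct, then \eqref{eq:IN}--\eqref{eq:OD} have a solution $\bT_{k-1}$ for each $k=3,\dots,d$ and every choice of $\bT_2,\dots,\bT_{k-2}$.
Solving them in turn therefore gives an input-normal/output-diagonal transformation to degree $d$.
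\end{enumerate}
\end{theorem}

\begin{remark}
Equations \eqref{eq:IN} and \eqref{eq:OD} are equations (10) and (11) of \cite{CSSK}.
Part (i) is \cite[Thm.~2]{CSSK} together with its converse.
Part (ii) is \cite[Thm.~3]{CSSK} without the requirement that every $\sigma_i$ be nonzero.
\end{remark}

\begin{proof}
(i) From \eqref{eq:svd} we have $\bR^\top\bT_1=\cV$ and $\bL^\top\bT_1=\cU\bSigma$, so
\begin{equation}\label{eq:quadratic}
\bT_1^\top\bV_2\bT_1=\bI,\qquad \bT_1^\top\bW_2\bT_1=\bSigma^2 .
\end{equation}
This is \eqref{eq:goal} in degree $2$.
For $3\le k\le d$, the degree $k$ part of $2\cE_c(\Phi(\bz))$ is
\begin{equation}\label{eq:degree-k}
\sum_{i+j=k}(\bT_j\bz^{\otimes j})^\top\bV_2\bT_i\bz^{\otimes i}
+\sum_{i=3}^k\bv_i^\top\cT_{i,k}\bz^{\otimes k}
=2\bz^\top\bT_1^\top\bV_2\bT_{k-1}\bz^{\otimes(k-1)}+\ba_k^\top\bz^{\otimes k},
\end{equation}
where we have split off the two equal terms with $i=1$ or $j=1$.
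The same formula holds for $2\cE_o(\Phi(\bz))$ with $\bW_2,\bw_i,\bb_k$.
By \eqref{eq:N} and \eqref{eq:vec}, equation \eqref{eq:IN} says exactly that the first of these two forms vanishes, and \eqref{eq:OD} says exactly that the second is diagonal.
This is \eqref{eq:goal} in degree $k$.

(ii) Put $a:=\ba_k^\top\bz^{\otimes k}$ and $b:=\bb_k^\top\bz^{\otimes k}$.
For any vector $\bq$ of $n$ forms of degree $k-1$, there is a matrix $\bT_{k-1}$ with $\bT_{k-1}\bz^{\otimes(k-1)}=-\frac12\bT_1\bq$.
By \eqref{eq:quadratic} and \eqref{eq:degree-k}, it solves \eqref{eq:IN}--\eqref{eq:OD} precisely when
\begin{equation}\label{eq:need}
a=\bz^\top\bq\qquad\text{and}\qquad b-\bz^\top\bSigma^2\bq\ \text{ is diagonal}.
\end{equation}
Every term of $a$ has a factor $z_i$, and every off-diagonal monomial has a factor $z_iz_j$ with $i<j$.
We can therefore write, in this order,
\begin{equation}\label{eq:factor}
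a=\bz^\top\bp,\qquad b-\bz^\top\bSigma^2\bp=D+\sum_{i<j}c_{ij}\,z_iz_j,
\end{equation}
with $\bp$ a vector of forms of degree $k-1$, $D$ a diagonal form, and $c_{ij}$ forms of degree $k-2$.
Take
\begin{equation}\label{eq:solution}
\bq:=\bp+\bK\bz,\qquad \bK^\top=-\bK,\qquad K_{ij}:=\frac{c_{ij}}{\sigma_i^2-\sigma_j^2}\quad(i<j).
\end{equation}
By \eqref{eq:skew}, $\bz^\top\bq=a$ and $b-\bz^\top\bSigma^2\bq=D$, which is \eqref{eq:need}.
\end{proof}

\begin{remark}\label{rem:compare}
Part (i) is a comparison of coefficients, as it is in \cite{CSSK}; the substance lies in part (ii).
The existence proof in \cite{CSSK} sorts the entries of $\bz^{\otimes k}$ into permutation classes, matches them with the diagonal of $\bI\otimes\bSigma^2$, and obtains full row rank by contradiction.
Krener \cite{Krener} runs through the monomials of each degree.
He solves a coupled $2\times2$ system to find a change of coordinates for each off-diagonal monomial, and uses a second kind of change for the pure powers.
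In \eqref{eq:solution}, the term $\bK\bz$ drops out of the input-normal condition, so the conditions decouple and one formula handles a whole degree.
On a single monomial, a suitable choice in \eqref{eq:factor} reproduces Krener's correction.
What disappears is the coupled system, the second kind of change, and the sequence of coordinate changes within each degree.
\end{remark}

The normalized equations of \cite[Cor.~1]{CSSK}, for which \cite[Thm.~3]{CSSK} is stated, follow by substitution.

\begin{corollary}\label{cor:normalized}
In the setting of Theorem~\ref{thm:main}, write $\bT_j=\bT_1\hat\bT_j$.
Then \eqref{eq:IN}--\eqref{eq:OD} are equivalent to
\begin{equation}\label{eq:normalized}
2\bN_k\vc(\hat\bT_{k-1})=-\bN_k\ba_k,\qquad
2\hat\bN_k(\bI_{n^{k-1}}\otimes\bSigma^2)\vc(\hat\bT_{k-1})=-\hat\bN_k\bb_k .
\end{equation}
The vectors \eqref{eq:ab} are unchanged if $\bT_j$, $\bV_2$, $\bW_2$, $\bv_i$, $\bw_i$ are replaced by $\hat\bT_j$, $\bI$, $\bSigma^2$, $(\bT_1^{\otimes i})^\top\bv_i$, $(\bT_1^{\otimes i})^\top\bw_i$.
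\end{corollary}
\begin{proof}
Use \eqref{eq:vec}, \eqref{eq:quadratic}, and $\bT_{j_1}\otimes\dots\otimes\bT_{j_i}=\bT_1^{\otimes i}(\hat\bT_{j_1}\otimes\dots\otimes\hat\bT_{j_i})$.
\end{proof}

\section{Analysis of the solvability, cost, and convergence of the construction}\label{sec:analysis}
We keep the setting and notation of Section~\ref{sec:main}.
Section~\ref{sec:repeated} allows repeated Hankel singular values.
Section~\ref{sec:flops} turns \eqref{eq:solution} into an algorithm, and Section~\ref{sec:convergence} lets the degree tend to infinity.

\subsection{Existence of solutions with repeated singular values}\label{sec:repeated}
Call an off-diagonal monomial \emph{resonant at $\sigma$} if $\sigma_i=\sigma$ for every variable $z_i$ that it contains.

\begin{proposition}\label{prop:repeated}
Fix $k$ and $\bT_1,\dots,\bT_{k-2}$.
Equations \eqref{eq:IN}--\eqref{eq:OD} are solvable if and only if, for every $\sigma$, the form $b-\sigma^2a$ contains no monomial resonant at $\sigma$.
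\end{proposition}
\begin{proof}
For any polynomial vector $\bq$, the polynomial
\[
\bz^\top\bSigma^2\bq-\sigma^2\bz^\top\bq=\sum_i(\sigma_i^2-\sigma^2)z_iq_i
\]
contains no monomial resonant at $\sigma$.
Hence, whenever $\bz^\top\bq=a$, such a monomial has the same coefficient in $b-\bz^\top\bSigma^2\bq$ as in $b-\sigma^2a$.
Necessity now follows from \eqref{eq:need}.
For sufficiency, apply this observation to $\bp$.
Every off-diagonal monomial of $b-\bz^\top\bSigma^2\bp$ then has a factor $z_iz_j$ with $\sigma_i\ne\sigma_j$.
Use only those pairs in \eqref{eq:factor}--\eqref{eq:solution}, and set the other entries of $\bK$ to zero.
\end{proof}

\subsection{FLOP count}\label{sec:flops}
In \cite{CSSK}, the system \eqref{eq:normalized} is passed to a sparse QR solver, whose cost is assessed experimentally.
Formula \eqref{eq:solution} can instead be applied directly to the entries of $\ba_k$ and $\bb_k$, without forming $\bN_k$ or collecting like terms.

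Index $\real^{n^k}$ by $\alpha\in\{1,\dots,n\}^k$, so that entry $\alpha$ of $\bz^{\otimes k}$ is $z_\alpha:=z_{\alpha_1}\cdots z_{\alpha_k}$.
Write $a_\alpha$ and $b_\alpha$ for the entries of $\ba_k$ and $\bb_k$.

\begin{proposition}\label{prop:flops}
Let the $\sigma_i$ be distinct, and let $\ba_k,\bb_k$ be given.
The following procedure solves \eqref{eq:normalized} in $O(n^k)$ floating-point operations and $O(kn^k)$ index operations.
\begin{enumerate}
\item Initialize $\bQ\in\real^{n\times n^{k-1}}$ by $\vc(\bQ):=\ba_k$.
\item For each nonconstant $\alpha$, let $\ell$ be the first position with $\alpha_\ell\ne\alpha_k$.
Put $i:=\alpha_k$, $j:=\alpha_\ell$, and
\[
\gamma_\alpha:=\frac{b_\alpha-\sigma_i^2a_\alpha}{\sigma_i^2-\sigma_j^2}.
\]
Add $\gamma_\alpha$ to entry $\alpha$ of $\vc(\bQ)$, and subtract it from the entry whose index is $\alpha$ with positions $\ell$ and $k$ exchanged.
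\item Return $\hat\bT_{k-1}:=-\frac12\bQ$.
\end{enumerate}
\end{proposition}
\begin{proof}
Entry $\alpha$ of $\vc(\bQ)$ multiplies $z_\alpha/z_{\alpha_k}$ in component $\alpha_k$ of $\bQ\bz^{\otimes(k-1)}$.
After step 1, the vector $\bp:=\bQ\bz^{\otimes(k-1)}$ therefore satisfies
\[
\bz^\top\bp=a,\qquad b-\bz^\top\bSigma^2\bp=\sum_\alpha(b_\alpha-\sigma_{\alpha_k}^2a_\alpha)z_\alpha .
\]
In \eqref{eq:factor}, assign the term of each nonconstant $\alpha$ to the pair $\{i,j\}$ of step 2.
That term contributes $\gamma_\alpha z_\alpha/z_i$ to $(\bK\bz)_i$ and $-\gamma_\alpha z_\alpha/z_j$ to $(\bK\bz)_j$.
These are the two updates in step 2, so at the end $\bQ\bz^{\otimes(k-1)}=\bp+\bK\bz$.
Each $\alpha$ takes $O(1)$ floating-point operations and $O(k)$ index operations.
\end{proof}

Recovering $\bT_{k-1}=\bT_1\hat\bT_{k-1}$ takes one matrix product, of cost $O(n^{k+1})$.

\subsection{Convergence}\label{sec:convergence}
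The denominators in step 2 do not depend on the degree, so Cauchy's method of majorants applies.

\begin{proposition}\label{prop:convergence}
Let $\cE_c$ and $\cE_o$ be analytic at the origin, and let the $\sigma_i$ be distinct.
Take $\bv_i,\bw_i$ symmetric, meaning that each Taylor coefficient is shared equally among the entries for its monomial.
If every $\bT_j$, $j\ge2$, is computed by Proposition~\ref{prop:flops}, then $\sum_{j\ge1}\bT_j\bz^{\otimes j}$ converges near the origin.
Its sum is a local analytic change of coordinates for which \eqref{eq:goal} holds with analytic $s_i$ and no remainders.
\end{proposition}
\begin{proof}
Let $\|\cdot\|$ denote the sum of the absolute values of all entries, and put $t_j:=\|\bT_j\|$.
By Cauchy's estimates, there is an $M$ such that all entries of $\bV_2,\bW_2$ are at most $M^2$ in modulus, and all entries of $\bv_i,\bw_i$ are at most $M^i$.
The procedure gives $t_{k-1}\le C\max(\|\ba_k\|,\|\bb_k\|)$, with $C$ depending only on $\bT_1$ and $\bSigma$.
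Since $\|\bA\otimes\bB\|=\|\bA\|\,\|\bB\|$, definition \eqref{eq:ab} yields
\[
t_{k-1}\le CM^2\sum_{\substack{i,j\ge2\\ i+j=k}}t_it_j
+C\sum_{i=3}^kM^i\sum_{j_1+\dots+j_i=k}t_{j_1}\cdots t_{j_i},
\]
where only $t_1,\dots,t_{k-2}$ occur on the right.
For $\rho>0$, let $\tau_m:=\sum_{j=2}^mt_j\rho^j$, so that $\tau_1=0$.
Multiplying by $\rho^k$ and summing over $3\le k\le m+2$ gives
\[
\rho\,\tau_{m+1}\le CM^2\tau_m^2+C\sum_{i\ge3}M^i(t_1\rho+\tau_m)^i .
\]
With $\rho^{3/2}$ in place of $\tau_m$, the right side is $O(\rho^3)$ as $\rho\to0$.
Fix $\rho$ so small that this quantity is at most $\rho^{5/2}$.
By induction, $\tau_m\le\rho^{3/2}$ for all $m$, so the series converges absolutely for $\max_i|z_i|\le\rho$.
Its sum $\Phi$ is analytic near the origin and has invertible linear part.
Theorem~\ref{thm:main}(i), applied for every $d$, shows that the analytic functions $\cE_c\circ\Phi$ and $\cE_o\circ\Phi$ have the required Taylor series.
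\end{proof}

The existence of exact coordinates is known; see \cite[Thm.~8]{FS} for the smooth case and \cite{Thom} for the holomorphic case.
Proposition~\ref{prop:convergence} uses neither result, and shows that this particular degree-by-degree computation converges to such coordinates.

\section{Illustrative example}\label{sec:example}
We apply \eqref{eq:factor}--\eqref{eq:solution} by hand to the two-dimensional model of Fujimoto and Scherpen that is treated numerically in \cite[Sec.~5.1]{CSSK}.
Its energy functions are $2\cE_c(\bx)=|\bx|^2$ and
\begin{align*}
2\cE_o(\bx)&=\frac{36x_1^2+9x_2^2+18|\bx|^2x_1x_2+|\bx|^4(x_1^2+4x_2^2)}{1+|\bx|^4}\\
&=36x_1^2+9x_2^2+18|\bx|^2x_1x_2-|\bx|^4(35x_1^2+5x_2^2)+O(|\bx|^8).
\end{align*}
Thus $\bT_1=\bI$ and $\sigma_1^2-\sigma_2^2=27$.
Both functions are even, so we may take $\bT_2=\mathbf 0$ and $\bT_4=\mathbf 0$.

For $k=4$, we have $a=0$ and $b=18|\bz|^2z_1z_2$.
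We take $\bp=\mathbf 0$ and find $D=0$ and $K_{12}=\frac23|\bz|^2$, so
\[
\bT_3\bz^{\otimes3}=\frac{|\bz|^2}{3}\begin{bmatrix}-z_2\\ z_1\end{bmatrix}.
\]
For $k=6$, we have $a=\frac19|\bz|^6$ and $b=-|\bz|^4(28z_1^2+7z_2^2)$.
Taking $\bp=\frac19|\bz|^4\bz$ gives
\[
b-\bz^\top\bSigma^2\bp=-32z_1^6-8z_2^6-(72z_1^3z_2+48z_1z_2^3)\,z_1z_2 .
\]
Hence $K_{12}=-\frac83z_1^3z_2-\frac{16}{9}z_1z_2^3$, and
\[
\bT_5\bz^{\otimes5}=-\tfrac12(\bp+\bK\bz)=
\begin{bmatrix}
-\frac1{18}z_1^5+\frac{11}{9}z_1^3z_2^2+\frac56z_1z_2^4\\[3pt]
-\frac{25}{18}z_1^4z_2-z_1^2z_2^3-\frac1{18}z_2^5
\end{bmatrix}.
\]
The diagonal terms give $s_1(z_1)=36-32z_1^4$ and $s_2(z_2)=9-8z_2^4$.
The transformation and both functions agree with those reported in \cite{CSSK}.

\section{Conclusion}\label{sec:conclusion}
The input-normal/output-diagonal equations state that one form vanishes and another is diagonal.
For distinct Hankel singular values, factoring out the state achieves the first, and a skew-symmetric correction achieves the second.
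This proves the transformation and existence theorems of \cite{CSSK} and replaces the linear solver by an explicit formula.
The formula divides by the gaps $\sigma_i^2-\sigma_j^2$, so it does not remove the ill-conditioning caused by clustered singular values.
We have not studied how best to use the freedom in \eqref{eq:factor} in finite precision.

\end{document}
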